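\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hpw}{\mathcal{H}^1_{\mathrm{pw}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\scalar}[2]{\langle #1, #2 \rangle}
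\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Exact Quantum Control at the Boundary\\ with Finitely Many Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A free particle on an interval is controlled by switching the phase of its quasi-periodic boundary conditions finitely many times, with arbitrary real phases and arbitrary waiting times. We prove that a matrix in $SU(N)$, acting on $N$ equal cells of the interval, can be implemented exactly up to a global phase if and only if its entries are cyclotomic. A sequence of switches can be undone by further switches if and only if all its phases are rational multiples of $\pi$, and a finite initial energy ends up either unchanged or infinite. We also find all piecewise $\HH^1$ states that can be reached from the constant function.
\end{abstract}

\section{Introduction}

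Quantum gates are finite matrices, but the devices that perform them have infinitely many levels. One usually bridges the gap by truncating the Hilbert space and accepting a small error. Avoiding truncation is one of the motivations of Balmaseda and P\'erez-Pardo \cite{BP} for controlling a particle through its boundary conditions. Their model is the Laplacian on an interval with quasi-periodic boundary conditions. The control is the boundary phase, which corresponds to the magnetic flux through a ring.

The controllability results for this model are approximate. They were obtained in \cite{BP} from the criterion of Chambrion et al.\ \cite{CMSB}, and were extended to graph-like manifolds in \cite[Thm.~2.9]{BLP}. The recent characterisation of controllability by rank-one controls \cite{Lonigro} is approximate as well. Exact results exist for fields that act in the bulk and range over an infinite-dimensional space of functions of time, see for instance \cite{BL,Nersesyan}.

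We ask what can be done \emph{exactly} with the simplest boundary controls: hold the flux at some value, switch it to another one, and stop after finitely many steps. Such controls have finitely many parameters each, so most targets will be missed. The problem is to decide which ones are hit, and we know of no earlier work on it. We measure the flux so that the boundary phase is $2\pi$ times the flux, we allow all real fluxes and all positive waiting times, and we ignore global phases. The results are the following.
\begin{enumerate}[label=\textit{(\roman*)}]
\item A sequence of switches can be undone by further switches if and only if all its fluxes are rational (Theorem~\ref{thm:echo}).
\item Cut the interval into $N$ equal cells. A matrix in $SU(N)$ acting on the cell index is the propagator of a sequence of switches if and only if its entries lie in a cyclotomic field (Theorem~\ref{thm:gates}). If one cell is initially empty, every unitary matrix can be implemented on the other cells (Theorem~\ref{thm:workspace}).
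\item If the initial and the final state both have finite mean energy, the two energies are equal (Theorem~\ref{thm:work}).
\item The piecewise $\HH^1$ states that can be reached from the constant function are the step functions whose density has constant average over $N$ equally spaced translates, for some $N$ (Theorem~\ref{thm:states}).
\end{enumerate}

The constructions use the Talbot effect: at rational times a wave function is a finite sum of translates of the initial one \cite{BK}, also for quasi-periodic boundary conditions \cite{OSS}. Gates have been built from this effect together with external phase masks in \cite{FMMW}, and from Fourier transforms and masks in \cite{LLM}. Here no masks are available. Arithmetic descriptions of exactly implementable gates are familiar for discrete gate sets \cite{GS,Amy,Arith}, and we borrow from that literature the catalytic embeddings of \cite{Catalytic}. In our problem the controls vary continuously, and the dynamics forces the arithmetic.

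The main difficulty lies in the impossibility statements. After a switch and an irrational waiting time the wave function is in general fractal \cite{Oskolkov,BK}, and one has to exclude that later switches reassemble it in an unexpected way. We do so by finding all the algebraic relations among the propagators (Theorem~\ref{thm:normal}). They turn out to be only the evident ones. This lets us replace real waiting times by rational ones, and then an invariant of the type introduced by Dehn for Hilbert's third problem \cite{Dehn} excludes irrational fluxes.

The plan is the following. Section~\ref{sec:control} sets up the control problem, and Section~\ref{sec:laplacian} collects the properties of the quasi-periodic Laplacian that we need. Section~\ref{sec:normal} establishes the normal form. Sections~\ref{sec:gates} and~\ref{sec:states} apply it to gates and to states.

\section{Control by Switching}\label{sec:control}

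Let $L=[0,1]$, $\HH=\mathcal{L}^2(L)$, $\T=\R/\Z$ and $e(x)=e^{2\pi i x}$. Distances and arcs in $L$ are taken in $\T$. For a flux $\theta\in\T$ let
\[
P_\theta=\frac{1}{2\pi i}\frac{d}{dx},\qquad \dom P_\theta=\{\Psi\in\HH^1(L):\Psi(1)=e(\theta)\Psi(0)\}.
\]
This operator is self-adjoint, with eigenfunctions $e((n+\theta)x)$, $n\in\Z$. The Hamiltonian with quasi-periodic boundary conditions is $4\pi^2P_\theta^2$. We measure time in units of $1/2\pi$, so that the evolution at constant flux is
\[
U_\theta(t)=e(-tP_\theta^2).
\]
For an interval of length $l$ and the control $A$ of \cite{BP}, one has $\theta=Al/2\pi$ and the unit of time is $l^2/2\pi$.

\begin{definition}
A \textbf{switching sequence} is a finite list of pairs $(\theta_j,t_j)\in\T\times(0,\infty)$, $1\le j\le k$. Its \textbf{propagator} is $V=U_{\theta_k}(t_k)\cdots U_{\theta_1}(t_1)$. An operator is \textbf{reachable} if it equals $cV$ for a propagator $V$ and a number $c$ with $|c|=1$. A state $\Phi$ is \textbf{reachable from $\Psi$} if some reachable operator maps $\Psi$ to $\Phi$.
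\end{definition}

Thus the wave function is continuous in time at a switch, as in \cite{AFMP}. In \cite{BP} the evolutions before and after a jump of $A$ are composed in the magnetic gauge. In our terms that adds a multiplication by a plane wave, which acts in the bulk and is not allowed here. We use no result of \cite{BP}.

\begin{definition}
The \textbf{cells of level $N$} are the intervals $[j/N,(j+1)/N)$, $0\le j<N$. The map $\Psi\mapsto(\Psi(x+j/N))_{j=0}^{N-1}$ identifies $\HH$ with $\C^N\otimes\mathcal{L}^2(0,1/N)$. The \textbf{gate} defined by $G\in U(N)$ is the operator $[G]=G\otimes I$.
\end{definition}

A gate acts on the cell index and leaves the profile inside the cell untouched, so no truncation is involved. Subdividing the cells shows that $[G]=[G\otimes I_m]$.

\section{Quasi-periodic Laplacian}\label{sec:laplacian}

We identify functions with multiplication operators. We write $\chi_y=\one_{[0,y)}$ for $0<y\le1$, $M^\lambda=e(\lambda x)$ for $\lambda\in\R$, and $M=M^1$. A step function is a finite linear combination of the $\chi_y$. The operator $S_\theta(a)=e(-aP_\theta)$ translates the quasi-periodic extension of a function by $a$. It commutes with $U_\theta(t)$, and
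\begin{equation}\label{eq:shift}
S_\theta(a)=e(-\theta\chi_a)\,S_0(a)\quad(0<a\le1),\qquad S_\theta(1)=e(-\theta).
\end{equation}
From $M^{-\lambda}P_{\theta+\lambda}M^\lambda=P_\theta+\lambda$ we obtain the Galilean identity
\begin{equation}\label{eq:galilei}
M^{-\lambda}U_{\theta+\lambda}(t)M^{\lambda}=e(-t\lambda^2)\,U_\theta(t)\,S_\theta(2\lambda t).
\end{equation}
Let $\A$ be the algebra of finite sums $\sum_a\sigma_aS_0(a)$ with step functions $\sigma_a$. By \eqref{eq:shift}, for each fixed $\theta$ it is spanned by the operators $\chi_yS_\theta(a)$.

The next lemma is the Talbot effect, cf.\ \cite{BK,OSS}.

\begin{lemma}\label{lem:talbot}
Let $t=p/q$ be rational, $\theta\in\R$, and $c_j=q^{-1}\sum_{n=0}^{q-1}e(-tn^2+jn/q)$. Then
\begin{equation}\label{eq:talbot}
U_\theta(t)=e(t\theta^2)\,S_\theta(2t\theta)\sum_{j=0}^{q-1}c_j\,e(j\theta/q)\,S_\theta(j/q)\in\A .
\end{equation}
\end{lemma}
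\begin{proof}
Apply both sides to $e((n+\theta)x)$. Then use $-t(n+\theta)^2=t\theta^2-2t\theta(n+\theta)-tn^2$ and the finite Fourier expansion $e(-tn^2)=\sum_jc_je(-jn/q)$.
\end{proof}

Two cases will be used repeatedly. First, $U_\theta(1)=e(\theta^2)S_\theta(2\theta)$. Hence, for $0<a<1$ and any step function $\sigma$, extended periodically,
\begin{equation}\label{eq:plate}
U_{a/2}(1)\,\sigma\,U_{-a/2}(1)=e(a^2/2)\;e(-a\chi_a)\,\sigma(\cdot-a).
\end{equation}
Second, for even $N$ the sequence $e(-n^2/2N)$ has period $N$, and its sum over a period is the Gauss sum $\sqrt N\,e(-1/8)$. The same computation then gives
\begin{equation}\label{eq:chirp}
U_0(1/2N)=[C_N],\qquad (C_N)_{jk}=N^{-1/2}\,e(-1/8)\,e\big((j-k)^2/2N\big).
\end{equation}
The matrix $C_N$ is circulant, with eigenvalues $e(-n^2/2N)$.

We also need to know what happens when a small translation is moved across a switch. Let $J(y,h)\subset\T$ be the short arc with endpoints $y-h$ and $y$.

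\begin{lemma}\label{lem:junction}
Let $0<y\le 1$, and let $h\ne0$ be small enough in terms of $y$. Then
\[
d=S_{\theta'}(-h)\,\chi_y\,S_\theta(h)-\chi_y
\]
is a step function supported in $J(y,h)\cup J(0,h)$. It is constant on $J(y,h)$, and this constant is non-zero unless $y=1$ and $\theta=\theta'$.
\end{lemma}
\begin{proof}
The first term is multiplication by $\chi_y(x+h)$ where $0<x+h<1$. It is multiplication by $e(\theta'-\theta)\chi_y(x+h-1)$ where $x+h>1$, and by $e(\theta-\theta')\chi_y(x+h+1)$ where $x+h<0$. So the constant is $\pm1$ if $y<1$, and $e(\pm(\theta'-\theta))-1$ if $y=1$.
\end{proof}

Let $\G_0$ be the group of unitary operators that act, at some level $N$, as multiplication by a step function $G:[0,1/N)\to U(N)$. Put $\G=\{XS_0(a):X\in\G_0,\ a\in\R\}$. The following invariant pairs lengths with phases in the way that Dehn's invariant pairs lengths with angles.

\begin{proposition}\label{prop:dehn}
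The set $\G$ is a group, and it contains $U_\theta(t)$ for every $\theta$ and every rational $t$. For each $\Q$-linear map $\phi:\R\to\Q$ with $\phi(1)=0$ there is a homomorphism $D_\phi:\G\to\Q$ that vanishes on all gates and satisfies
\[
D_\phi(U_\theta(t))=-2t\,\phi(\theta)^2\qquad(t\in\Q).
\]
\end{proposition}
\begin{proof}
Let $X\in\G_0$. Split $[0,1/N)$ into intervals $J_i$ on which $\det G=e(\beta_i)$ is constant, and set
\[
D_\phi(X)=\sum_i\phi(|J_i|)\,\phi(\beta_i).
\]
This does not depend on the subdivision or on the choice of the $\beta_i$. Passing to level $Nm$ replaces $\det G(x)$ by $\prod_{i=0}^{m-1}\det G(x+i/Nm)$ on $[0,1/Nm)$, which gives the same sum. So $D_\phi$ is a homomorphism on $\G_0$. It vanishes on gates, because $\phi(1/N)=0$.

For any $x\in\R$ let $G(x)$ be the matrix by which $X$ acts on $(\Psi(x+j/N))_j$, with $\Psi$ extended periodically. Then $\det G$ has period $1/N$, and conjugation by $S_0(a)$ replaces $G$ by $G(\cdot-a)$. Therefore $S_0(a)$ normalises $\G_0$ and preserves $D_\phi$. Moreover, $S_0(a)$ lies in $\G_0$ only for rational $a$, and in that case it is a gate. It follows that $\G$ is a group and that $D_\phi(XS_0(a))=D_\phi(X)$ is a well-defined homomorphism.

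By \eqref{eq:shift}, $D_\phi(S_\theta(a))=-\phi(a)\phi(\theta)$. The sum in \eqref{eq:talbot} is a gate of level $q$. Hence $U_\theta(t)\in\G$ and $D_\phi(U_\theta(t))=-\phi(2t\theta)\phi(\theta)=-2t\phi(\theta)^2$.
\end{proof}

\section{Normal Form of the Switched Dynamics}\label{sec:normal}

Fix a $\Q$-linear map $\rho:\R\to\Q$ with $\rho(1)=1$, and put $\Lambda=\ker\rho$. Then $\R=\Q\oplus\Lambda$, and the non-zero elements of $\Lambda$ are irrational. Let $\mathcal{R}$ be the algebra generated by $\A$ and all $U_\theta(t)$ with $\theta\in\T$, $t\in\R$. No closure is taken.

\begin{definition}
A \textbf{reduced word} of length $m\ge0$ is a formal product
\[
w=\chi_{y_1}U_{\theta_1}(t_1)\;\chi_{y_2}U_{\theta_2}(t_2)\cdots\chi_{y_m}U_{\theta_m}(t_m),\qquad 0<y_j\le1,\quad \theta_j\in\T,\quad t_j\in\Lambda\setminus\{0\},
\]
such that $\theta_j\ne\theta_{j-1}$ whenever $j\ge2$ and $y_j=1$. Its \textbf{total time} is $T(w)=\sum_jt_j$. Its \textbf{prefix} $w_j$ consists of its $j$ leftmost letters $\chi_{y_i}U_{\theta_i}(t_i)$. We put $\bar w=\chi_{y_1}\cdots\chi_{y_m}$.
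\end{definition}

We use the same symbol for a word and for the operator that it defines. The empty word defines the identity.

\begin{theorem}\label{thm:normal}
Every $X\in\mathcal{R}$ can be written in exactly one way as a finite sum $X=\sum_ww\alpha_w$ over reduced words, with $\alpha_w\in\A$. The map $r(X)=\sum_w\bar w\alpha_w$ is an algebra homomorphism $\mathcal{R}\to\A$. It is the identity on $\A$, and $r(U_\theta(t))=U_\theta(\rho(t))$.
\end{theorem}

The words are modelled on the normal form in HNN extensions \cite[Ch.~IV]{LS}. To prove their independence we turn a relation into a relation among shorter words. This strategy is inspired by the use of derivations to exclude algebraic relations in free probability \cite{MSW}. Here a Galilean boost plays the part of the derivation.

The boost will deform a word as follows. Given an additional flux $\theta_0$ and small numbers $h_1,\dots,h_m$, put
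\begin{equation}\label{eq:tilde}
d_j=S_{\theta_{j-1}}(-h_j)\chi_{y_j}S_{\theta_j}(h_j)-\chi_{y_j},\qquad
\tilde w=\prod_{j=1}^m(\chi_{y_j}+d_j)U_{\theta_j}(t_j),
\end{equation}
with products ordered from left to right. Telescoping gives
\begin{equation}\label{eq:telescope}
\tilde w=w+\sum_{j=1}^m w_{j-1}\,d_j\,U_{\theta_j}(t_j)\prod_{i>j}(\chi_{y_i}+d_i)U_{\theta_i}(t_i).
\end{equation}

We shall apply words to sequences of functions that concentrate at a point. Fix a free ultrafilter on $\mathbb{N}$ and let $\widehat\HH$ be the ultrapower of $\HH$. This is the Hilbert space of bounded sequences in $\HH$, modulo those that tend to zero along the ultrafilter. Bounded operators act on it term by term, and this action preserves products, adjoints and positivity. For $x\in\T$ let
\[
\E_x=\{\xi\in\widehat\HH: M\xi=e(x)\xi\}.
\]
Equivalently, $\xi\in\E_x$ if $\one_O\xi=\xi$ for every neighbourhood $O$ of $x$. These spaces are non-zero, mutually orthogonal and invariant under multiplication operators, and $S_\theta(a)\E_x=\E_{x+a}$. Let $\K_0$ be their closed linear span, and put $\K_t=U_0(t)\K_0$ for $t\in\Lambda$.

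Two lemmas and a proposition prepare the proof of Theorem~\ref{thm:normal}. The first lemma says that a concentrated state has spread uniformly after an irrational time.

\begin{lemma}\label{lem:spread}
Let $t\in\Lambda\setminus\{0\}$.
\begin{enumerate}[label=\textit{(\alph*)},nosep]
\item Let $\xi\in\E_x$ and $\xi'\in\E_{x'}$, where either $x=x'$ or $x-x'\notin2t\Z$ modulo $1$. For every Riemann integrable $\varphi$,
\[
\scalar{U_0(t)\xi'}{\varphi\,U_0(t)\xi}=\scalar{\xi'}{\xi}\int_0^1\varphi .
\]
\item If $O_\varepsilon$ is the $\varepsilon$-neighbourhood of a finite set, then $\one_{O_\varepsilon}\to0$ strongly on $\K_t$ as $\varepsilon\to0$.
\item The spaces $\K_s$, $s\in\Lambda$, are mutually orthogonal and invariant under $\A$, and $U_\theta(t)\K_s=\K_{s+t}$ for every $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:galilei}, $M^nU_0(t)\xi\in U_0(t)\E_{x-2nt}$ for $n\in\Z$. This proves \textit{(a)} for trigonometric polynomials. A real Riemann integrable function lies between two trigonometric polynomials whose integrals are arbitrarily close. By positivity, \textit{(a)} therefore holds when $\xi'=\xi$. Applied to $|\varphi|^2$ it gives
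\[
\norm{\varphi\,U_0(t)\xi}=\norm{\varphi}_{\mathcal{L}^2}\norm{\xi}.
\]
Approximating $\varphi$ in $\mathcal{L}^2$ by trigonometric polynomials now yields \textit{(a)} in general, and shows that $\varphi\K_t\subset\K_t$. The same identity gives \textit{(b)} on a dense subspace of $\K_t$, hence on all of it.

If $\xi\in\E_x$, $\zeta\in\K_t$ and $O_\varepsilon$ shrinks to $x$, then $\scalar{\xi}{\zeta}=\scalar{\xi}{\one_{O_\varepsilon}\zeta}\to0$. So $\K_0\perp\K_t$, and hence $\K_s\perp\K_{s+t}$. Each $\K_s$ is invariant under Riemann integrable multipliers and under $S_0(a)$, which commutes with $U_0(s)$. Finally, for any real representative $\lambda$ of $\theta$, \eqref{eq:galilei} reads
\begin{equation}\label{eq:lift}
U_\theta(t)=e(-t\lambda^2)\,M^\lambda U_0(t)S_0(2\lambda t)M^{-\lambda},
\end{equation}
and the last assertion follows.
\end{proof}

\begin{lemma}\label{lem:local}
Let $t\in\Lambda\setminus\{0\}$ and let $J$ be an arc of positive length. Let $(\theta_i,x_i)\in\T^2$ be finitely many distinct pairs, and let $\xi_i\in\E_{x_i}$. If $\one_J\sum_iU_{\theta_i}(t)\xi_i=0$, then all $\xi_i$ vanish.
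\end{lemma}
\begin{proof}
Let $\lambda_i\in\R$ represent $\theta_i$. By \eqref{eq:lift}, $U_{\theta_i}(t)\xi_i=M^{\lambda_i}U_0(t)\xi_i'$, where $\norm{\xi_i'}=\norm{\xi_i}$ and $\xi_i'\in\E_{z_i}$ with $z_i=x_i+2t\lambda_i$. Adding integers to the $\lambda_i$, we arrange that any two $z_i$ which are congruent modulo $2t\Z$ are equal in $\T$. Then Lemma~\ref{lem:spread}\textit{(a)} applies to every pair and gives
\[
0=\Big\Vert\one_J\sum_iM^{\lambda_i}U_0(t)\xi_i'\Big\Vert^2=\int_J\Big\Vert\sum_ie(\lambda_ix)\,\xi_i'\Big\Vert^2dx .
\]
Distinct exponentials are linearly independent on an interval, so $\sum_{i:\lambda_i=\lambda}\xi_i'=0$ for each $\lambda$. The terms of this sum have distinct $x_i$, hence distinct $z_i$. They are orthogonal, so each is zero.
\end{proof}

\begin{proposition}\label{prop:riesz}
Let $W$ be a finite set of reduced words and $Y\subset\T$ a finite set. There is $\delta>0$ such that
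\begin{equation}\label{eq:riesz}
\Big\Vert\sum_{w\in W}w\Psi_w\Big\Vert\ge\delta\max_{w\in W}\norm{\Psi_w}
\end{equation}
whenever all the $\Psi_w\in\HH$ are supported within distance $\delta$ of $Y$.
\end{proposition}
\begin{proof}
We use induction on the maximal length of the words in $W$, the case of length zero being trivial. Note that \eqref{eq:riesz} passes to vectors of $\widehat\HH$ with the same support property.

\emph{Step 1: an exact relation.} Suppose that \eqref{eq:riesz} fails for $\delta=1,\frac12,\frac13,\dots$ Normalised counterexamples define vectors $\xi_{w,x}\in\E_x$, $x\in Y$, not all zero, such that
\begin{equation}\label{eq:relation}
\sum_{w,x}w\,\xi_{w,x}=0 .
\end{equation}
Discard the words whose vectors all vanish. By Lemma~\ref{lem:spread}\textit{(c)}, $w\xi_{w,x}\in\K_{T(w)}$ and these spaces are orthogonal. So we may assume that all remaining words have the same total time $T$. At least one of them is non-empty, since the $\E_x$ are orthogonal. Let $\mathcal{F}\subset\K_T$ be the finite-dimensional span of the vectors $w\xi_{w,x}$.

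\emph{Step 2: the boost.} Choose $\theta_0$ different from all the fluxes that occur. For a word of length $m$ put $\tau_j=t_j+\dots+t_m=T-T(w_{j-1})$ and $\tau_{m+1}=0$. For $n\in\Z$, \eqref{eq:galilei} gives
\[
M^{-n}U_{\theta_j}(t_j)M^n=e(-t_jn^2)\,S_{\theta_j}(2n\tau_j)\,U_{\theta_j}(t_j)\,S_{\theta_j}(-2n\tau_{j+1}).
\]
Let $\varepsilon>0$ be small. By Dirichlet's approximation theorem there is $n\ge1$ such that, for all the words, each $2n\tau_j$ is congruent modulo $1$ to a number $h_j$ with $|h_j|<\varepsilon$. Since $S_\theta(1)$ is a scalar, $S_{\theta_0}(-2nT)M^{-n}wM^n$ is a unimodular multiple of the operator $\tilde w$ in \eqref{eq:tilde}. Also, $\xi_{w,x}$ is an eigenvector of $M$. Applying $S_{\theta_0}(-2nT)M^{-n}$ to \eqref{eq:relation}, we therefore get
\[
\sum_{w,x}\omega_{w,x}\,\tilde w\,\xi_{w,x}=0,\qquad|\omega_{w,x}|=1 .
\]
Insert \eqref{eq:telescope} and collect the terms according to the prefix $v=w_{j-1}$. This gives
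\begin{equation}\label{eq:shorter}
\zeta:=\sum_{w,x}\omega_{w,x}\,w\,\xi_{w,x}=-\sum_v v\,\eta_v ,
\end{equation}
where $v$ runs over the proper prefixes of the remaining words. By Lemma~\ref{lem:junction}, $\eta_v=\one_{O_\varepsilon}\eta_v$, where $O_\varepsilon$ is the $\varepsilon$-neighbourhood of the finite set formed by $0$ and all the $y_j$. If $T(v)=T$, then $h_j=0$ and $d_j=0$, so $\eta_v=0$.

\emph{Step 3: both sides of \eqref{eq:shorter} vanish.} The induction hypothesis applies to the prefixes. So there is $\delta'>0$, independent of $\varepsilon$, such that $\norm\zeta\ge\delta'\max_v\norm{\eta_v}$ for small $\varepsilon$. On the other hand, $v^*\mathcal{F}$ is a finite-dimensional subspace of $\K_{T-T(v)}$. By Lemma~\ref{lem:spread}\textit{(b)},
\[
\kappa(\varepsilon)=\sum_{v:\,T(v)\ne T}\norm{\one_{O_\varepsilon}v^*|_{\mathcal{F}}}\longrightarrow0\qquad(\varepsilon\to0).
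\]
Since $\zeta\in\mathcal{F}$,
\[
\norm\zeta^2=-\sum_{v:\,T(v)\ne T}\scalar{\one_{O_\varepsilon}v^*\zeta}{\eta_v}\le\frac{\kappa(\varepsilon)}{\delta'}\norm\zeta^2 .
\]
For small $\varepsilon$ this forces $\zeta=0$, and then $\eta_v=0$ for every $v$.

\emph{Step 4: the last letter.} Take a remaining word of maximal length and delete its rightmost letter to obtain $v$. The remaining words that have $v$ as a proper prefix are of the form $w(y,\theta)=v\chi_yU_\theta(t)$, all with the same $t=T-T(v)\neq0$. Hence
\[
0=\eta_v=\sum_{y,\theta,x}\omega_{w(y,\theta),x}\;d_{y,\theta}\,U_\theta(t)\,\xi_{w(y,\theta),x}.
\]
Here $d_{y,\theta}$ is the function of Lemma~\ref{lem:junction}, with $h\equiv2nt$ modulo $1$ and with $\theta'$ the rightmost flux of $v$, or $\theta'=\theta_0$ if $v$ is empty. We have $h\ne0$, because $t$ is irrational. Moreover, $y=1$ implies $\theta\ne\theta'$.

If some $y<1$ occurs in the sum, let $y^*$ be such a value. Otherwise let $y^*=1$. For small $\varepsilon$, the function $d_{y,\theta}$ vanishes on $J(y^*,h)$ if $y\ne y^*$, and it is a non-zero constant there if $y=y^*$. Multiply the sum by $\one_{J(y^*,h)}$ and apply Lemma~\ref{lem:local}. All the vectors $\xi_{w(y^*,\theta),x}$ vanish. This is a contradiction, since such words were discarded in Step~1.
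\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Suppose that $\sum_ww\alpha_w=0$, and let $\xi\in\E_x$. Each $\alpha_w\xi$ lies in a finite sum of spaces $\E_z$, so $\alpha_w\xi=0$ by Proposition~\ref{prop:riesz}. Write $\alpha_w=\sum_a\sigma_aS_0(a)$ with distinct $a\in\T$. The component of $\alpha_w\xi$ in $\E_{x+a}$ is $\sigma_aS_0(a)\xi$. Since $x$ and $\xi$ are arbitrary, every $\sigma_a$ vanishes. This proves uniqueness.

We have $U_\theta(t)=U_\theta(t-\rho(t))U_\theta(\rho(t))$, and the last factor is in $\A$. So $\mathcal{R}$ is spanned by the products
\[
X=\alpha_0U_{\theta_1}(t_1)\alpha_1\cdots U_{\theta_k}(t_k)\alpha_k,\qquad\alpha_j\in\A,\quad t_j\in\Lambda\setminus\{0\}.
\]
All remaining assertions follow if each such $X$ has an expansion with $\sum_w\bar w\alpha_w=\alpha_0\alpha_1\cdots\alpha_k$. By induction on $k$, and since the $\chi_yS_\theta(a)$ span $\A$, it suffices to expand
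\[
w\,\chi_yS_\theta(a)\,U_\theta(t)=w\,\chi_yU_\theta(t)\,S_\theta(a)
\]
for a reduced word $w$. If $w\chi_yU_\theta(t)$ is reduced, we are done. Otherwise $y=1$ and $w=v\chi_{y'}U_\theta(t')$, so that $w\chi_yU_\theta(t)=v\chi_{y'}U_\theta(t+t')$. This is a reduced word if $t+t'\neq0$, and it is $v$ times the element $\chi_{y'}$ of $\A$ if $t+t'=0$. None of these steps changes the operator obtained by deleting all the factors $U$.
\end{proof}

\begin{corollary}\label{cor:rational}
If the propagator of a switching sequence belongs to $\A$, then it is also the propagator of a switching sequence with the same fluxes and with positive rational times.
\end{corollary}
\begin{proof}
Take a $\Q$-basis $1,b_1,\dots,b_s$ of the span of $1,t_1,\dots,t_k$. Choose $\rho$ with each $\rho(b_i)$ so close to $b_i$ that all the $\rho(t_j)$ are positive. Then $V=r(V)=U_{\theta_k}(\rho(t_k))\cdots U_{\theta_1}(\rho(t_1))$.
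\end{proof}

\section{Exactly Reachable Gates}\label{sec:gates}

By recurrence, any evolution with discrete spectrum can be reversed approximately just by waiting, cf.\ \cite[Lemma~1]{Lonigro}. Exact reversal is an arithmetic matter.

\begin{theorem}\label{thm:echo}
If the propagator of a switching sequence is a gate, then all the fluxes of the sequence are rational. The inverse of the propagator of a switching sequence is reachable if and only if all the fluxes of the sequence are rational.
\end{theorem}
\begin{proof}
Gates belong to $\A$, so by Corollary~\ref{cor:rational} we may assume that the times $t_j$ are positive and rational. By Proposition~\ref{prop:dehn}, $\sum_jt_j\phi(\theta_j)^2=0$ for every $\Q$-linear $\phi$ with $\phi(1)=0$. So every such $\phi$ vanishes at every $\theta_j$, which means that the $\theta_j$ are rational.

If $V^{-1}$ is reachable, the sequence can be prolonged to one with a scalar propagator, and scalars are gates. Conversely, $U_{p/q}(t)$ has period $q^2$ in $t$. Its inverse is therefore $U_{p/q}(mq^2-t)$, and this time is positive for large $m$.
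\end{proof}

Let $\KK\subset\C$ be the field generated by all the roots of unity.

\begin{theorem}\label{thm:gates}
Let $G\in SU(N)$. The gate $[G]$ is reachable if and only if all the entries of $G$ belong to $\KK$.
\end{theorem}

For instance, the discrete Fourier transforms of all orders and all Clifford$+T$ circuits are reachable. The qubit rotation $\diag(z,\bar z)$ is reachable for $z=(3+4i)/5$, and it is not reachable for $z=e^{i}$.

Call a unitary matrix $G$ \textbf{exact} if $[G]$ is reachable with rational fluxes. By Theorem~\ref{thm:echo}, the exact matrices of a given size form a group. A matrix $G$ is exact if and only if $G\otimes I_m$ is. A \emph{root diagonal} will mean a diagonal matrix of roots of unity. Let $F_N=N^{-1/2}(e(-jk/N))_{j,k}$. We need the following supply of exact matrices.

\begin{lemma}\label{lem:basic}
Root diagonals, permutation matrices and the matrices $F_N$ with $N$ even are exact.
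\end{lemma}
\begin{proof}
Let $N\ge2$. By \eqref{eq:plate} with $\sigma=1$ and $a=1/N$, the matrix $\diag(e(-1/N),1,\dots,1)$ of size $N$ is exact. The operator $U_{1/2N}(1)$ is a multiple of $S_{1/2N}(1/N)$, which is the cyclic shift times a root diagonal. Conjugating by it and multiplying, we obtain all diagonal matrices of size $N$ whose entries are $N$-th roots of unity. Any root diagonal takes this form after tensoring with a suitable $I_m$. So root diagonals are exact, and hence so are the cyclic shifts. By \eqref{eq:chirp}, for even $N$ the matrices $F_N$ and $C_N$ differ by root diagonals on either side. Thus $F_N$ is exact.

Let $N$ be even and $u=2^{-1/2}(1,-1,0,\dots,0)$. Up to a root diagonal, $F_Nu$ has the entries $(2/N)^{1/2}\sin(\pi j/N)$. The exact matrix $C_2\otimes I_{N/2}$ couples the entries $j$ and $j+N/2$. With $\varphi=\pi j/N$ we have
\[
\begin{pmatrix}1&i\\ i&1\end{pmatrix}\begin{pmatrix}\sin\varphi\\ \cos\varphi\end{pmatrix}=\begin{pmatrix}ie^{-i\varphi}\\ e^{i\varphi}\end{pmatrix},
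\]
so the result is a vector whose entries are $N^{-1/2}$ times roots of unity. A root diagonal followed by $F_N^{-1}$ maps it to $(1,0,\dots,0)$. Therefore the transposition $I-2uu^*$ is conjugate to $\diag(-1,1,\dots,1)$ by an exact matrix. Together with the cyclic shift it generates all permutations. Odd sizes follow by tensoring with $I_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
Suppose that $c[G]$ is a propagator. By Corollary~\ref{cor:rational} and Theorem~\ref{thm:echo}, it is a product of operators $U_\theta(t)$ with $\theta$ and $t$ rational. Each of them has finite order. By \eqref{eq:talbot}, they are all gates of a common level $Nm$ with entries in $\KK$. So $cG\otimes I_m$ has entries in $\KK$, and its determinant $c^{Nm}$ is a root of unity. Hence $c\in\KK$, and $G$ has entries in $\KK$.

For the converse, let $U_\infty$ be the union of the groups $U(N,\KK)$, where $G$ is identified with $G\oplus1$. Let $\Omega\subset U_\infty$ consist of the elements that have, for some $m$, an exact representative of every size divisible by $m$. This is a subgroup. Every representative $G$ of an element of $\Omega$ is exact. Indeed, if $G$ has size $N$, then $G\otimes I_m$ is a product of $m$ permutation conjugates of $G\oplus I_{N(m-1)}$.

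We shall use that a unitary matrix over $\Q$ or $\KK$ is a product of complex reflections $I+(z-1)vv^*/\norm v^2$ over the same field. To see this, suppose that $v=Gu-u\neq0$. The reflection $I-vv^*/\scalar{v}{Gu}$ is unitary, maps $Gu$ to $u$, and fixes the vectors fixed by $G$. So one can enlarge the fixed space step by step.

\emph{Step 1: $\Omega$ contains the matrices of Lemma~\ref{lem:basic}.} This is clear for root diagonals and permutations. For even $N$ we have $C_N=F_N^*ZF_N$ with a root diagonal $Z$. Hence
\[
C_N\oplus I_{N(m-1)}=(I_m\otimes F_N)^*\,(Z\oplus I_{N(m-1)})\,(I_m\otimes F_N)
\]
is exact for every $m$, because $I_m\otimes F_N$ is a permutation conjugate of $F_N\otimes I_m$. So $C_N\in\Omega$, and then $F_N\in\Omega$.

\emph{Step 2: $\Omega$ contains the rational orthogonal matrices.} It suffices to treat the reflection in a rational vector $v$. After scaling and changing signs, its entries $v_j$ are even non-negative integers. For each $v_j>0$, apply $F_{v_j^2}$ to the coordinate $j$ together with $v_j^2-1$ unused coordinates. This turns $v$ into a vector with $s=\sum_jv_j^2$ entries equal to $1$ and all others zero. Then $F_s^{-1}$ turns it into a multiple of a basis vector. So the reflection is conjugate to a root diagonal by an element of $\Omega$.

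\emph{Step 3: $\Omega$ is normal and $U_\infty/\Omega$ is abelian.} This step is a catalytic embedding in the sense of \cite{Catalytic}; an uncontrolled extra block is used similarly in \cite{Arith}. Let $G\in U(N,\KK)$ have entries in $\Q(e(1/m))$, with $m$ even. For $k\in(\Z/m)^\times$ let $G_k$ be the image of $G$ under the automorphism $e(1/m)\mapsto e(k/m)$. For the other $k\in\Z/m$ let $G_k=I$. The automorphisms commute with complex conjugation, so every $G_k$ is unitary. The matrix
\[
(F_m\otimes I_N)\Big(\bigoplus_kG_k\Big)(F_m\otimes I_N)^*
\]
has the blocks $m^{-1}\sum_ke(k(b-a)/m)G_k$, which are Galois invariant. It is therefore rational and belongs to $\Omega$. So does $F_m\otimes I_N$, being a product of permutation conjugates of $F_m$. Hence $G\oplus G'\in\Omega$ for some $G'$.

If $X\in\Omega$ has size at most $N$, then $GXG^{-1}=(G\oplus G')X(G\oplus G')^{-1}$ in $U_\infty$. So $\Omega$ is normal. Permutations are trivial in the quotient, and any two elements commute once a permutation has moved them to disjoint sets of coordinates. So the quotient is abelian.

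\emph{Step 4: conclusion.} Let $R=I+(z-1)vv^*/\norm v^2\in U(N,\KK)$. Let $a_1,\dots,a_{2N}\in\KK$ be the real and imaginary parts of the entries of $v$. Take anticommuting Hermitian involutions $\gamma_1,\dots,\gamma_{2N}$ of size $d=2^N$, given by tensor products of Pauli matrices. Then $B=\sum_ja_j\gamma_j$ is Hermitian and $B^2=\norm v^2I_d$. So $E=v\otimes B^{-1}$ satisfies $E^*E=I_d$ and $EE^*=\norm v^{-2}vv^*\otimes I_d$. The matrix
\[
\begin{pmatrix}I-EE^*&E\\ E^*&0\end{pmatrix}\in U_\infty
\]
conjugates $(R\otimes I_d)\oplus I_d$ to $I_{Nd}\oplus zI_d$. These two matrices thus have the same class in $U_\infty/\Omega$.

Now write $G\in SU(N,\KK)$ as a product of reflections with eigenvalues $z_i$. The class of $G\otimes I_d$ is that of $I_{Nd}\oplus(\prod_iz_i)I_d$, and $\prod_iz_i=\det G=1$. So $G\otimes I_d\in\Omega$, and $G$ is exact.
\end{proof}

The restriction to cyclotomic entries disappears if the unwanted effect of an irrational flux can be confined to an unoccupied cell.

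\begin{theorem}\label{thm:workspace}
Let $N\ge2$, let $G:[0,1/N)\to U(N-1)$ be a step function, and let $X\in\G_0$ be multiplication by $1\oplus G$ at level $N$. Then some reachable operator agrees with $X$ on all functions that vanish on $[0,1/N)$.
\end{theorem}
\begin{proof}
Let $\mathcal{D}$ be the semigroup of reachable step functions. By Lemma~\ref{lem:basic} it is invariant under permutations of the cells of any level. We first show that every unimodular step function agrees on $[1/N,1)$ with an element of $\mathcal{D}$. It suffices to treat $e(\beta\chi_y)$ with $\beta\in\R$. Write $y=y_0+a$ with $y_0>0$ rational and $0<a<1/2N$. Choose $n\ge2N$ with $ny_0\in\Z$.

For $1/n<b<2/n$, the function $e(-b\chi_b)$ is in $\mathcal{D}$ by \eqref{eq:plate}. At level $n$ it equals $e(-b)$ on cell $0$, and it equals $1$ outside cells $0$ and $1$. Permute the cells so that cell $1$ goes to cell $0$ and cell $0$ goes to a prescribed cell $j\ge1$. Every unimodular number is a product of such numbers $e(-b)$. Multiplying, we find $\sigma\in\mathcal{D}$ that equals $e(\beta\chi_{y_0})$ on $[1/n,1)$. By \eqref{eq:plate} again, $e(-a\chi_a)\sigma(\cdot-a)\in\mathcal{D}$. This function equals $e(\beta\chi_y)$ on $[1/N,1)$.

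The theorem thus holds for diagonal $G$. By Theorem~\ref{thm:gates} it also holds when $G$ is a constant Hadamard matrix $H$ on two coordinates, and it is preserved under products. Every unitary matrix is a product of matrices that act on at most two coordinates. By Euler's parametrisation, each of these has the form $Z_1HZ_2HZ_3$ with diagonal $Z_i$. Since $H^2=I$, this product is the identity wherever all the $Z_i$ are. We may therefore treat the intervals on which $G$ is constant one at a time.
\end{proof}

In particular, any two unit vectors that are constant on the cells of level $N$ and vanish on the first cell are reachable from each other. Letting $N\to\infty$, we see that the system is approximately controllable by switching sequences alone.

\section{Exactly Reachable States}\label{sec:states}

Let $\Hpw$ be the space of functions that belong to $\HH^1$ on each interval of some finite partition of $L$. For $\Psi\in\Hpw$ let $\Psi'\in\HH$ be the piecewise derivative, which ignores jumps. Every $\alpha\in\A$ preserves $\Hpw$, and $(\alpha\Psi)'=\alpha\Psi'$. We fix any $\rho$ as in Section~\ref{sec:normal}.

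\begin{lemma}\label{lem:derivative}
Suppose that $\sum_ww\Psi_w=0$, where the sum runs over finitely many reduced words and $\Psi_w\in\Hpw$.
\begin{enumerate}[label=\textit{(\alph*)},nosep]
\item Then $\sum_ww\Psi_w'=0$.
\item If all the $\Psi_w$ are step functions, then $\sum_w\bar w\Psi_w=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add all prefixes to the set of words, with zero coefficients. Let $\theta(w)$ be the rightmost flux of $w$, or $0$ if $w$ is empty. In \eqref{eq:tilde} take $\theta_0=0$ and all $h_j$ equal to a small $h>0$. Then $S_0(-h)w=\tilde wS_{\theta(w)}(-h)$. Applying $h^{-1}(S_0(-h)-I)$ to the relation and using \eqref{eq:telescope}, we find
\begin{equation}\label{eq:quotient}
\sum_ww\Big(\frac{S_{\theta(w)}(-h)-I}{h}\Psi_w+\eta_w(h)\Big)=0 .
\end{equation}
Here $\eta_w(h)$ is supported within distance $h$ of a fixed finite set. It vanishes unless $w$ is a proper prefix of a word with a non-zero coefficient. Enlarge the finite set so that it contains $0$ and all the partition points of the $\Psi_w$.

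As $h\to0$, the bracket in \eqref{eq:quotient} equals $\Psi_w'+\zeta_w(h)+o(1)$ in $\HH$, where $\zeta_w(h)$ is supported within distance $h$ of this set. So $\sum_ww\zeta_w(h)\to-\sum_ww\Psi_w'$. By Proposition~\ref{prop:riesz} the $\zeta_w(h)$ stay bounded. Since their supports shrink, they tend weakly to zero. This proves \textit{(a)}.

For step functions the whole bracket has small support, so it vanishes for small $h$ by Proposition~\ref{prop:riesz}. Let $w$ have maximal length among the words with $\Psi_w\ne0$, and suppose that $w=v\chi_yU_\theta(t)$ is non-empty. Then $\eta_w(h)=0$, so $S_\theta(-h)\Psi_w=\Psi_w$ for all small $h$. Hence $P_\theta\Psi_w=0$ and $U_\theta(t)\Psi_w=\Psi_w$. We may delete the term $w$ and add $\chi_y\Psi_w$ to $\Psi_v$. This changes neither $\sum_ww\Psi_w$ nor $\sum_w\bar w\Psi_w$. After finitely many such steps only the empty word is left, and for it the two sums coincide.
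\end{proof}

At flux $\theta$, the mean energy of a unit vector $\Psi$ is $\norm{\Psi'}^2$ if $\Psi\in\dom P_\theta$, and it is $+\infty$ otherwise.

\begin{theorem}\label{thm:work}
Let $V$ be reachable. If $\Psi$ and $V\Psi$ both belong to $\Hpw$, then $(V\Psi)'=V\Psi'$. In particular, if $\Psi$ has finite mean energy $E$ at some flux, then the mean energy of $V\Psi$ at any flux is either $E$ or $+\infty$.
\end{theorem}
\begin{proof}
Write $V=\sum_ww\alpha_w$ and $\Phi=V\Psi$. Apply Lemma~\ref{lem:derivative}\textit{(a)} to the relation $\sum_ww(\alpha_w\Psi)-\Phi=0$, with $-\Phi$ included in the coefficient of the empty word. It gives $\Phi'=V\Psi'$, and so $\norm{\Phi'}=\norm{\Psi'}$.
\end{proof}

Nothing is assumed about the intermediate states, which may have infinite energy. As an example, the plane wave $e(\mu x)$ is never reachable from $e(\lambda x)$ when $\mu\ne\lambda$, although it can be approached arbitrarily closely.

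For the ground state at zero flux we can describe all the reachable states in $\Hpw$.

\begin{theorem}\label{thm:states}
A function $\Phi\in\Hpw$ is reachable from the constant function $1$ if and only if it is a step function and, for some $N\ge1$,
\begin{equation}\label{eq:fold}
\frac1N\sum_{j=0}^{N-1}|\Phi(x+j/N)|^2=1\qquad\text{for almost every }x\in[0,1/N).
\end{equation}
\end{theorem}
\begin{proof}
Let $\Phi=V1$ with $V=\sum_ww\alpha_w$ reachable. By Theorem~\ref{thm:work}, $\Phi'=0$, so $\Phi$ is a step function. Lemma~\ref{lem:derivative}\textit{(b)} then gives $\Phi=r(V)1$. By Theorem~\ref{thm:normal} and Proposition~\ref{prop:dehn}, $r(V)=XS_0(a)$ with $X\in\G_0$. Thus $\Phi=X1$. At the level of $X$, the vector $(\Phi(x+j/N))_j$ is a unitary image of $(1,\dots,1)$, and \eqref{eq:fold} follows.

Conversely, \eqref{eq:fold} persists when $N$ is replaced by a multiple. So we may assume that $N\ge2$ and that $\Phi$ is constant on $[0,2/N)$. Let $Q$ be the gate that acts on the first two cells by
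\[
\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}
\]
and trivially on the others. Both $Q$ and $Q^{-1}$ are reachable by Theorem~\ref{thm:gates}. The step functions $Q1$ and $Q\Phi$ vanish on the first cell. By \eqref{eq:fold}, their values in $\C^{N-1}$ have the same norm for almost every $x$. So some step function with values in $U(N-1)$ maps one to the other. Theorem~\ref{thm:workspace} provides a reachable $V$ with $VQ1=Q\Phi$, and then $\Phi=Q^{-1}VQ1$.
\end{proof}

For example, the state $a^{-1/2}\chi_a$, in which the particle is spread uniformly over $[0,a)$, is reachable from the ground state if and only if $a$ is rational.

\section{Conclusions}

Finitely many switches of the boundary phase suffice for approximate controllability, but what they achieve exactly is rigid. The gates that they implement on the whole interval are the cyclotomic ones of Theorem~\ref{thm:gates}, whatever real fluxes and times are used. Time spent at an irrational flux can never be undone, and the net work done on a state of finite energy is zero or infinite. All three restrictions come from the normal form of Section~\ref{sec:normal}.

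The proofs use Galilean covariance, so they are specific to the free particle with quasi-periodic boundary conditions. We have not estimated the number of switches or the time needed for a given gate, and we have not described the reachable states outside $\Hpw$.

\begin{thebibliography}{99}

\bibitem{Catalytic} M.~Amy, M.~Crawford, A.~N.~Glaudell, M.~L.~Macasieb, S.~S.~Mendelson and N.~J.~Ross, \emph{Catalytic embeddings of quantum circuits}, arXiv:2305.07720.

\bibitem{Amy} M.~Amy, A.~N.~Glaudell, S.~Kelso, W.~Maxwell, S.~S.~Mendelson and N.~J.~Ross, \emph{Exact synthesis of multiqubit Clifford-cyclotomic circuits}, arXiv:2311.07741.

\bibitem{Arith} \emph{An arithmetic characterization of Clifford-cyclotomic circuits}, preprint, arXiv:2612.11384.

\bibitem{AFMP} M.~Asorey, P.~Facchi, G.~Marmo and S.~Pascazio, \emph{A dynamical composition law for boundary conditions}, arXiv:1301.1501.

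\bibitem{BLP} A.~Balmaseda, D.~Lonigro and J.~M.~P\'erez-Pardo, \emph{Quantum controllability on graph-like manifolds through magnetic potentials and boundary conditions}, arXiv:2108.00495.

\bibitem{BP} A.~Balmaseda and J.~M.~P\'erez-Pardo, \emph{Quantum control at the boundary}, arXiv:1811.09541.

\bibitem{BL} K.~Beauchard and C.~Laurent, \emph{Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control}, J.~Math.\ Pures Appl.\ \textbf{94} (2010).

\bibitem{BK} M.~V.~Berry and S.~Klein, \emph{Integer, fractional and fractal Talbot effects}, J.~Mod.\ Opt.\ \textbf{43} (1996).

\bibitem{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, \emph{Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field}, arXiv:0801.4893.

\bibitem{Dehn} M.~Dehn, \emph{\"Uber den Rauminhalt}, Math.\ Ann.\ \textbf{55} (1901).

\bibitem{GS} B.~Giles and P.~Selinger, \emph{Exact synthesis of multiqubit Clifford$+T$ circuits}, Phys.\ Rev.\ A \textbf{87} (2013), 032332.

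\bibitem{FMMW} O.~Jim\'enez Far\'ias, F.~de Melo, P.~Milman and S.~P.~Walborn, \emph{Quantum information processing by weaving quantum Talbot carpets}, arXiv:1412.2710.

\bibitem{Lonigro} D.~Lonigro, \emph{Rank-one quantum control in infinite dimensions with application to closed waveguides}, arXiv:2612.48969.

\bibitem{LLM} V.~J.~L\'opez-Pastor, J.~S.~Lundeen and F.~Marquardt, \emph{Arbitrary optical wave evolution with Fourier transforms and phase masks}, arXiv:1912.04721.

\bibitem{LS} R.~C.~Lyndon and P.~E.~Schupp, \emph{Combinatorial Group Theory}, Springer, 1977.

\bibitem{MSW} T.~Mai, R.~Speicher and M.~Weber, \emph{Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension}, Adv.\ Math.\ \textbf{304} (2017).

\bibitem{Nersesyan} V.~Nersesyan, \emph{Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.

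\bibitem{OSS} P.~J.~Olver, N.~E.~Sheils and D.~A.~Smith, \emph{Revivals and fractalisation in the linear free space Schr\"odinger equation}, Quart.\ Appl.\ Math.\ \textbf{78} (2020).

\bibitem{Oskolkov} K.~I.~Oskolkov, \emph{A class of I.~M.~Vinogradov's series and its applications in harmonic analysis}, in: Progress in Approximation Theory, Springer, 1992.

\end{thebibliography}

\end{document}
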